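# Approximating bounded fluid queues by rational arrival processes whose order depends only on the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many dimensions a probability-preserving linear approximation needs in order to follow the level of a fluid queue along the path of its phase process. We consider fluid queues with an irreducible phase process, non-zero rates, and regulated boundaries at $0$ and $b$. Every such queue has an approximation by a rational arrival process (RAP), of order $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ per phase, whose long-run root mean square error is at most $\varepsilon b$. The constant does not depend on the buffer size, the rates, the generator or the number of phases, and in the worst case the bound is optimal up to the logarithmic factor. The existing probabilistic schemes admit no such bound. For the symmetric on–off queue with unit rates, large $b$ and small $\varepsilon$, the best Markov chain approximation that retains the phase process has order $\Theta(b/\varepsilon^2)$, and the scheme of Bean and Lewis needs order $\Omega(b)$. Our construction makes changes of direction exact, and tests for boundary crossings at rates calibrated to the time-reversed phase process. If one approximation must instead handle every input path of total variation $Vb$, with error $b/4$ and failure probability $1/V$, the least order is $\Theta(\log^2V)$.

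Keywords: fluid queue, rational arrival process, quasi-birth-and-death process, approximation order, lower bounds.

## 1 Introduction

The level $X(t)$ of a fluid queue is the content of a buffer which fills or drains at rate $c_i$ while a finite continuous-time Markov chain $\varphi(t)$, the phase, is in state $i$. Here the buffer has finite size $b$. Given its initial value, the level is a function of the past of the phase process.

The distribution of a single fluid queue can be computed by matrix-analytic methods. Approximation is needed when the queue is part of a larger model, such as a fluid-fluid queue [11], in which $(X(t),\varphi(t))$ drives a second buffer. One then replaces the level by a finite-dimensional linear system, preferably one which produces genuine probabilities. This system has to reproduce the dependence of the level on the phase path, because the rest of the model sees the same path.

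Bean and O'Reilly [10] replace the level by a birth-and-death chain, which gives a quasi-birth-and-death process (QBD). The discontinuous Galerkin method of [7] is more accurate on smooth problems but does not preserve positivity. Bean and Lewis [6] (see also [15]) construct a QBD with rational arrival process components (QBD-RAP) and study its weak convergence for a fixed fluid queue. They time the crossing of each grid interval with a concentrated matrix exponential distribution. Such distributions improve roughly quadratically on the Erlang distribution [1, 5, 13], which suggests a quadratic saving over Markov chains.

A difficulty arises when the fluid changes direction. Bean and Lewis write down the exact reversal of the orbit that they would like [6, Equation (9)], and report that they could not find an admissible matrix which performs it. Their substitute samples a residual time and restarts from it. This adds noise at every reversal, and a queue in heavy traffic reverses many times between visits to the boundaries.

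In this paper we show that this noise is a real obstruction, and that once it is removed the saving over Markov chains is unbounded. We make three contributions.

1. We construct a RAP approximation of order $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ per phase with long-run root mean square error at most $\varepsilon b$. It applies to every irreducible fluid queue with non-zero rates and regulated boundaries, and the constant is absolute (Theorem 5.4).
2. We prove lower bounds for the symmetric on–off queue with unit rates, $b\ge12$ and small $\varepsilon$ (Theorem 5.5). Markov chains which retain the phase process need order $\Omega(b/\varepsilon^2)$, so the QBD of [10] is optimal among them up to a constant. Schemes which resample at reversals, including that of [6], need order $\Omega(b)$. Every probabilistic linear scheme needs order $\Omega(1/\varepsilon)$.
3. Our approximation has one scalar parameter per phase which is tuned to the queue. We show that tuning cannot be avoided, but that its absence costs only a squared logarithm of the total variation of the input (Theorem 5.6).

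The first result concerns the level at one time, jointly with the whole phase path. For fluid-fluid queues with level-dependent rates we also construct a level process which is accurate throughout a finite horizon. Its order depends on the modulus of continuity of the input, but stays bounded in diffusion limits (Corollary 5.7).

The construction stores the level as the rotation of a trigonometric polynomial, so motion in either direction is exact. Rotations are a known source of savings for quantum automata [2], and Garner et al. [12] prove an unbounded quantum advantage, measured by entropy, for random walks on a circle. Those models have no boundaries. The new work here is to enforce two boundaries, with exact positivity, at a cost which is independent of the input. We also borrow the compensation of last passage times from Azéma [4], the martingale viewpoint of Aldous and Shepp [1], and an inequality of Newman [16].

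Section 2 defines the approximations and their error. Section 3 gives the construction, and Section 4 defines its closing operator and proves positivity. Section 5 contains the upper and lower bounds, and Section 6 concludes. One analytic estimate is proved in the appendix.

## 2 Preliminaries

The letters $c$ and $C$, without subscripts, denote positive absolute constants which may change from line to line.

### 2.1 Fluid queues

The phase process has finite state space $\mathcal S$ and generator $\boldsymbol T=[T_{ij}]$, and all rates $c_i$ are non-zero. The level starts at $x_0\in[0,b]$ and moves at rate $c_{\varphi(t)}$, except that it waits at $0$ while this rate is negative and at $b$ while it is positive. The *normalised input* is
$$w(t)=\frac1b\int_0^tc_{\varphi(s)}\,\mathrm ds .$$

We use two standard facts. First, two levels with the same input remain ordered and never move apart, and they coincide once $w$ has had range $1$. Second, the reflection map on $[0,b]$, which takes a càdlàg input to the level, is Lipschitz in the supremum norm with an absolute constant [14].

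For fixed $t$, the *backward input* is $W(s)=w(t)-w(t-s)$, $0\le s\le t$. We need the following form of the usual duality between reflection and absorption [17].

**Lemma 2.1.** *Let $b=1$ and $X(t)\ge z>0$. Then there is $s\le t$ such that $z-1\le W\le z$ on $[0,s]$, and either $W(s)=z$, or $s=t$ and $x_0+W(t)\ge z$.*

*Proof.* Let $t-s_0$ be the last time in $[0,t]$ at which the level is $0$, with $s_0=t$ if there is none. After this time $X'\le w'$, so $z\le X(t-u)+W(u)$ for $u\le s_0$. Thus $W\ge z-1$ on $[0,s_0]$. If $W$ reaches $z$ in this interval, let $s$ be the first time it does so. Otherwise $X(t-s_0)>0$, so $s_0=t$, and we take $s=t$. ∎

### 2.2 Rational arrival processes

A marked point process is a (batch) RAP when the joint densities of its inter-event times $y_1,\dots,y_n$ and marks $m_1,\dots,m_n$ have the form
$$\boldsymbol\alpha e^{\boldsymbol Fy_1}\boldsymbol F_{m_1}\cdots e^{\boldsymbol Fy_n}\boldsymbol F_{m_n}\boldsymbol e$$
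for fixed vectors and matrices [3, 9]. The entries may be negative. The main task in constructing a RAP is to prove that all these products are non-negative.

### 2.3 Approximations and their error

An *approximation of order $N$* consists of $N\times N$ matrices $\boldsymbol G_i$ and $\boldsymbol D_{ij}$, an initial row vector $\boldsymbol a(0)$, and closing vectors $\boldsymbol v_i(\mathrm dx)$, each a column of $N$ finite signed measures on $[0,b]$. All of these may depend on the fluid queue.

Along a phase path, $\boldsymbol a'(t)=\boldsymbol a(t)\boldsymbol G_i$ in Phase $i$, and $\boldsymbol a$ jumps to $\boldsymbol a\boldsymbol D_{ij}$ when the phase changes from $i$ to $j$. The generator $\boldsymbol B$ of the approximation therefore has diagonal blocks $\boldsymbol G_i+T_{ii}\boldsymbol I$ and off-diagonal blocks $T_{ij}\boldsymbol D_{ij}$.

The approximation is *probabilistic* if $\boldsymbol a(t)\boldsymbol v_{\varphi(t)}(\mathrm dx)$ is a probability measure for every phase path and every $t$. Let $\widehat X(t)$ have this conditional distribution given the phase path. The *error* of the approximation is
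$$\limsup_{t\to\infty}\ \frac1b\left(\mathbb E\big[(\widehat X(t)-X(t))^2\big]\right)^{1/2}.\tag{1}$$

This error measures the accuracy of joint distributions. If $Y$ is a second queue driven by the same phase process, then (1) controls the long-run Wasserstein distance between the laws of $(\widehat X,\varphi,Y)$ and $(X,\varphi,Y)$. Conversely, the choice $Y=X$ shows that (1) must be small if all such laws are to be accurate. The limiting marginal law of $X$ alone could be reproduced with $N=1$.

Two classes of probabilistic approximations will be compared with ours.

An approximation is *Markovian* if the $\boldsymbol G_i$ are generators, the $\boldsymbol D_{ij}$ are stochastic, and $\boldsymbol a(0)$ and the entries of the $\boldsymbol v_i$ are probability distributions. These are the Markov chains with $N$ states per phase in which the phase jumps at its original rates. The QBD of [10] is an example.

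An approximation with two phases $\pm$ is *resampling* if
$$\boldsymbol D_{+-}=\int\boldsymbol\mu(\mathrm dy)\,\boldsymbol\alpha(y)$$
for a column $\boldsymbol\mu$ of finite signed measures and a bounded family of row vectors $\boldsymbol\alpha(y)$, and there are sets of row vectors $\mathcal A_\pm$ with the following properties.

- We have $\boldsymbol a(0)\in\mathcal A_{\varphi(0)}$, $\mathcal A_\pm e^{\boldsymbol G_\pm t}\subseteq\mathcal A_\pm$, $\mathcal A_-\boldsymbol D_{-+}\subseteq\mathcal A_+$ and $\boldsymbol\alpha(y)\in\mathcal A_-$.
- The measure $\boldsymbol a\boldsymbol v_\pm$ is a probability for $\boldsymbol a\in\mathcal A_\pm$, and so is $\boldsymbol a\boldsymbol\mu$ for $\boldsymbol a\in\mathcal A_+$.

Thus a reversal amounts to drawing $y$ from $\boldsymbol a\boldsymbol\mu$ and restarting from $\boldsymbol\alpha(y)$. The QBD-RAP of [6] is resampling by [6, Equation (10)], where $y$ consists of the current level and the residual time in that level. With $K$ intervals and a matrix exponential distribution of order $p$, it has order $N=Kp+1$.

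## 3 RAP approximation

Until the end of Section 5.2 we measure the level in units of the buffer, so that $b=1$.

### 3.1 Construction

Fix an integer $K\ge2$, put $\Delta=1/K$, and fix $0<\eta\le\Delta$. Each phase has a *test rate* $\gamma_i\ge0$, to be chosen in Section 3.3. Write $\gamma(t)=\gamma_{\varphi(t)}$ and $\Gamma(s,t)=\int_s^t\gamma(u)\,\mathrm du$.

#### 3.1.1 A process on a circle

Define the $4\pi$-periodic function
$$h(z)=\frac1{1+e^{-\beta\sin(z/2)}},\qquad\beta=\frac{2\log(1/\eta)}{\sin(\Delta/2)}>1 .$$
It is a smoothed step, in the sense that
$$h(z)+h(-z)=1,\qquad h(x)\le\eta^2\quad\text{for }x\in[\Delta-2\pi,-\Delta].\tag{2}$$
Let $\|\cdot\|_\Sigma$ be the supremum norm on the strip $\Sigma=\{|\operatorname{Im}z|<2/\beta\}$. On this strip $|\operatorname{Im}\beta\sin(z/2)|\le\beta\sinh(1/\beta)<\pi/2$, so the exponential has positive real part. Hence $h$ is analytic there and $\|h\|_\Sigma\le1$. Put
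$$\kappa_0(x)=h(-x-\Delta),\qquad\kappa_1(x)=h(x+\Delta)h(x-1-\Delta),\qquad\chi(x)=h(x+\Delta)h(1+\Delta-x).$$
These three functions sum to $1$. Write $\kappa=\kappa_0+\kappa_1=1-\chi$.

Given the phase path, let $\xi(t)$ move on the circle $\mathbb R/4\pi\mathbb Z$ with velocity $w'(t)$. *Tests* occur as a Poisson process of rate $\gamma(t)$. A test at position $x$ resets $\xi$ to $0$ with probability $\kappa_0(x)$, resets it to $1$ with probability $\kappa_1(x)$, and otherwise leaves it in place.

Represent points of the circle by $x\in(-2\pi,2\pi]$. A test at $x$ is *faulty* if

- it leaves $\xi$ in place although $x\notin[-2\Delta,1+2\Delta]$,
- it resets $\xi$ to $0$ although $x\in[0,5]$, or
- it resets $\xi$ to $1$ although $x\in[-4,1]$.

By (2), a test is faulty with probability at most $3\eta^2$, whatever the position.

The evolution up to the first reset is described by
$$U(s,t)f(x)=\exp\left(-\int_s^t\gamma(u)\,\kappa\big(x+w(u)-w(s)\big)\,\mathrm du\right)f\big(x+w(t)-w(s)\big).$$
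We also use the discounted operator $U_\eta(s,t)=(1-\eta^2)e^{-2\eta\Gamma(s,t)}U(s,t)$.

#### 3.1.2 Reduction to finitely many dimensions

Let $m$ be the least positive integer with
$$2\beta\sqrt{2m+1}\,e^{-m/\beta}\le\eta^4/4.\tag{3}$$
Let $\mathcal T$ be the space of real trigonometric polynomials in $x/2$ of degree at most $m$, and let $P$ be the orthogonal projection onto $\mathcal T$. Our column vectors are the pairs $(f,r)\in\mathcal T\times\mathbb R$, and our row vectors are linear functionals on this space. Since $\beta\le2\pi K\log(1/\eta)\le2\pi/\eta^2$, its dimension is
$$N=2m+2\le C\beta\log(\beta/\eta)\le CK\log^2(1/\eta).\tag{4}$$
Define
$$\boldsymbol H(f,r)=(f',0),\qquad\boldsymbol S(f,r)=-\big(P(\kappa f)+2\eta f,\ \eta r\big),$$
$$\boldsymbol e=(1,1),\qquad\boldsymbol s_k=(P\kappa_k+\eta,\ \eta/2)\quad(k=0,1),\qquad\boldsymbol\alpha_x(f,r)=(1-\eta^2)f(x)+\eta^2r,$$
and let $\boldsymbol R=\boldsymbol S+\boldsymbol s_0\boldsymbol\alpha_0+\boldsymbol s_1\boldsymbol\alpha_1$. Then $\boldsymbol\alpha_x\boldsymbol e=1$ and $\boldsymbol H\boldsymbol e=\boldsymbol R\boldsymbol e=\boldsymbol0$.

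Projection alone would destroy positivity, and the scalar coordinate repairs this. It has small weight, but it decays more slowly than the polynomial coordinate, so it dominates the projection error at all times.

### 3.2 Generator and initial conditions

The approximation has
$$\boldsymbol G_i=c_i\boldsymbol H+\gamma_i\boldsymbol R,\qquad\boldsymbol D_{ij}=\boldsymbol I,\qquad\boldsymbol a(0)=\boldsymbol\alpha_{x_0}.$$
No reversal matrix is needed, because $e^{-\boldsymbol Hx}$ undoes $e^{\boldsymbol Hx}$ exactly. In the original units the generator is
$$\boldsymbol B=\boldsymbol T\otimes\boldsymbol I+\operatorname{diag}(c_i/b)\otimes\boldsymbol H+\operatorname{diag}(\gamma_i)\otimes\boldsymbol R.\tag{5}$$

### 3.3 The test rates

Tests must be frequent enough to detect the boundary crossings that matter. However, the error will contain a term proportional to $\eta$ times the number of tests, so we cannot test arbitrarily often.

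Suppose that $\boldsymbol T$ is irreducible. Let $\widetilde\varphi$ be the stationary time reversal of the phase process, and let $W(s)=\int_0^sc_{\widetilde\varphi(u)}\,\mathrm du$ be the stationary backward input. Call a time $s$ an *escape* if $W(s+u)-W(s)$, $u>0$, reaches $1$ or $-1$ before it returns to $0$. The *calibrated rates* are
$$\gamma_i=\lambda\,|c_i|\,\theta_i,\qquad\theta_i=\mathbb P(0\text{ is an escape}\mid\widetilde\varphi(0)=i),\tag{6}$$
where $\lambda\ge1$ will depend only on the accuracy. The $\theta_i$ are ordinary two-sided exit probabilities of a fluid process.

## 4 The closing operator

Define
$$q_j(x)=h(j\Delta-x)\prod_{k=0}^{j-1}h(x-k\Delta)\quad(0\le j<K),\qquad q_K(x)=\prod_{k=0}^{K-1}h(x-k\Delta).$$
These functions describe a *rounding* of $x$. Toss independent coins numbered $k=0,\dots,K-1$, with success probabilities $h(k\Delta-x)$. Return $j\Delta$ if coin $j$ is the first success, and return $1$ if there is none. The result is $j\Delta$ with probability $q_j(x)$.

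**Lemma 4.1.** *If $x\in[-4,5]$, then with probability at least $1-\eta$ its rounding is within $2\Delta$ of the point of $[0,1]$ nearest to $x$.*

*Proof.* By (2), outside an event of probability $K\eta^2\le\eta$, all coins with $k\Delta\ge x+\Delta$ succeed and all coins with $k\Delta\le x-\Delta$ fail. ∎

The closing vector is the same in every phase:
$$\boldsymbol v(\mathrm dx)=\sum_{j=0}^K\boldsymbol q_j\,\delta_{j\Delta}(\mathrm dx),\qquad\boldsymbol q_j=\Big(Pq_j,\ \frac1{K+1}\Big).$$
The closing operator takes a function $f$ to $\sum_j\boldsymbol q_jf(j\Delta)$. Note that $\sum_j\boldsymbol q_j=\boldsymbol e$.

For a fixed phase path, let $\boldsymbol\Phi(s,t)$ solve $\partial_t\boldsymbol\Phi=\boldsymbol\Phi\,(w'(t)\boldsymbol H+\gamma(t)\boldsymbol S)$ with $\boldsymbol\Phi(s,s)=\boldsymbol I$.

**Lemma 4.2 (The approximation dominates the process on the circle).** *For every phase path, all $s\le t$ and all $x$, with the arguments $(s,t)$ suppressed,*

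*(a) $\boldsymbol\alpha_x\boldsymbol\Phi\boldsymbol s_k\ge U_\eta\kappa_k(x)\ge0$ and $\boldsymbol\alpha_x\boldsymbol\Phi\boldsymbol q_j\ge U_\eta q_j(x)\ge0$;*

*(b) $\boldsymbol\alpha_x\boldsymbol\Phi\boldsymbol e\le U_\eta1(x)+2\eta^2e^{-\eta\Gamma}$;*

*(c) $\boldsymbol\alpha_x\boldsymbol\Phi(2\boldsymbol e-\boldsymbol s_0-\boldsymbol s_1)\ge0$.*

*Proof.* Lemma A.1 in the appendix gives
$$\left|\boldsymbol\alpha_x\boldsymbol\Phi(Pf,r)-U_\eta f(x)-\eta^2re^{-\eta\Gamma}\right|\le\tfrac14\eta^3\|f\|_\Sigma\,e^{-\eta\Gamma}.\tag{7}$$
Part (b) is the case $f=1$, $r=1$. If $\|f\|_\Sigma\le2$ and $r\ge\eta/2$, then (7) gives $\boldsymbol\alpha_x\boldsymbol\Phi(Pf,r)\ge U_\eta f(x)$. Parts (a) and (c) follow on taking $(f,r)$ to be $(\kappa_k+\eta,\ \eta/2)$, $(q_j,\ 1/(K+1))$ and $(1+\chi-2\eta,\ 2-\eta)$. In each case $f\ge0$ on the real line. ∎

**Corollary 4.3.** *For any test rates the approximation is probabilistic, and $\boldsymbol a(t)\boldsymbol s_k\ge0$ and $\boldsymbol a(t)(\boldsymbol s_0+\boldsymbol s_1)\le2$. It defines a RAP whose phase process has generator $\boldsymbol T$.*

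*Proof.* Expanding in the rank-one terms of $\boldsymbol R$ gives
$$\boldsymbol a(t)=\sum_{n\ge0}\ \sum_{k_1,\dots,k_n\in\{0,1\}}\int_{0<t_1<\dots<t_n<t}\boldsymbol\alpha_{x_0}\boldsymbol\Phi(0,t_1)\boldsymbol s_{k_1}\,\boldsymbol\alpha_{k_1}\boldsymbol\Phi(t_1,t_2)\boldsymbol s_{k_2}\cdots\boldsymbol\alpha_{k_n}\boldsymbol\Phi(t_n,t)\prod_{l=1}^n\gamma(t_l)\,\mathrm dt_l,\tag{8}$$
where the term with $n=0$ is $\boldsymbol\alpha_{x_0}\boldsymbol\Phi(0,t)$. By Lemma 4.2, every term is non-negative when applied to $\boldsymbol q_j$, $\boldsymbol s_k$ or $2\boldsymbol e-\boldsymbol s_0-\boldsymbol s_1$. Since $\boldsymbol a(t)\boldsymbol e=1$, the first assertions follow.

Applied to $\boldsymbol e$, the terms of (8) are therefore the densities of a point process of *resets*, with marks $0$ and $1$, given the phase path. Multiply them by the density of the phase path. The joint densities of resets and phase changes then have the form in Section 2.2. The matrix $\boldsymbol F$ has diagonal blocks $c_i\boldsymbol H+\gamma_i\boldsymbol S+T_{ii}\boldsymbol I$, and the marks have blocks $\gamma_i\boldsymbol s_k\boldsymbol\alpha_k$ and $T_{ij}\boldsymbol I$. ∎

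## 5 Distributional results

We first bound the error along a fixed phase path, and then average over the path to obtain the main theorem. The remaining subsections treat lower bounds, approximations without calibration, and fluid-fluid queues.

### 5.1 The error along a fixed phase path

In this subsection all probabilities are conditional on the phase path.

**Lemma 5.1 (One well-placed test suffices).** *Let $y\le1$ and $\tau\le t$, and suppose that the backward input satisfies $y-1\le W\le y+2$ on $[0,\tau]$. Put*
$$\Gamma=\Gamma(t-\tau,t),\qquad\Gamma_y=\int_0^\tau\gamma(t-s)\,1(W(s)\ge y)\,\mathrm ds .$$
*Then*
$$\mathbb P\big(\widehat X(t)<y-4\Delta\big)\le e^{-\Gamma_y}+6\eta(1+\Gamma).$$
*The term $e^{-\Gamma_y}$ may be omitted if $\tau=t$ and $x_0+W(t)\ge y$. The same statements hold with $(W,x_0,\widehat X)$ replaced by $(-W,1-x_0,1-\widehat X)$.*

*Proof.* We first compare $\widehat X(t)$ with the rounding of $\xi(t)$. Let $t_0=t-\tau$. Decomposing (8) at the last reset gives
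$$\boldsymbol a(t_0)=\int\Lambda(\mathrm ds,\mathrm dx)\,\boldsymbol\alpha_x\boldsymbol\Phi(s,t_0),$$
where $\Lambda$ has a unit mass at $(0,x_0)$ and density $\gamma(s)\boldsymbol a(s)\boldsymbol s_k$ at $(s,k)$, for $0<s<t_0$ and $k=0,1$. Let $\nu$ be the measure on the circle which puts mass $U_\eta(s,t_0)1(x)\,\Lambda(\mathrm ds,\mathrm dx)$ at $x+w(t_0)-w(s)$. By Lemma 4.2(b) and Corollary 4.3, its total mass is at least
$$1-2\eta^2\Big(1+\int_0^{t_0}2\gamma(s)e^{-\eta\Gamma(s,t_0)}\,\mathrm ds\Big)\ge1-5\eta .$$
Now expand over the resets in $(t_0,t]$ and apply Lemma 4.2(a) to each factor. This gives
$$\boldsymbol a(t)\boldsymbol q_j\ge\int\nu(\mathrm dx)\,\mathbb E\left[(1-\eta^2)^ne^{-2\eta\Gamma}q_j(\xi(t))\mid\xi(t_0)=x\right],$$
where $n$ is the number of resets of $\xi$ in $(t_0,t]$. Since $\mathbb En\le\Gamma$, summing over $j\Delta\ge y-4\Delta$ yields
$$\mathbb P\big(\widehat X(t)<y-4\Delta\big)\le5\eta+(\eta^2+2\eta)\Gamma+p.\tag{9}$$
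Here $p$ is the supremum, over starting points in the support of $\nu$, of the probability that the rounding of $\xi(t)$ is less than $y-4\Delta$.

To bound $p$, suppose that no test in $(t_0,t]$ is faulty, and that there is a test at some time $t-s_1$ in this interval with $W(s_1)\ge y$. This fails with probability at most $3\eta^2\Gamma+e^{-\Gamma_y}$. After each test $\xi$ lies in $[-2\Delta,1+2\Delta]$, and $W$ has range at most $3$. Hence $\xi$ stays in $[-4,5]$ from time $t-s_1$ onwards. In particular it does not wind around the circle, and later resets to $0$ can only increase it.

If there is no later reset to $1$, then $\xi(t)\ge-2\Delta+W(s_1)\ge y-2\Delta$. If the last such reset is at time $t-s$, then $\xi(t)\ge1+W(s)\ge y$. By Lemma 4.1,
$$p\le e^{-\Gamma_y}+3\eta^2\Gamma+\eta,$$
and (9) gives the bound.

If $\tau=t$ then $\nu$ is concentrated at $x_0$. When $x_0+W(t)\ge y$, the initial condition can therefore take the place of the test at $t-s_1$. Finally, the definition of a faulty test and Lemma 4.1 are symmetric under $x\mapsto1-x$, so the same proof gives the last assertion. ∎

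**Corollary 5.2.** *Let $g=\inf\{\Gamma(r,s):0\le r<s\le t,\ |w(s)-w(r)|\ge\Delta\}$. Then*
$$\mathbb P\big(|\widehat X(t)-X(t)|>5\Delta\big)\le2e^{-g}+12\eta\big(1+\Gamma(0,t)\big).$$

*Proof.* By symmetry it suffices to bound the probability that $\widehat X(t)<X(t)-5\Delta$, and we may assume that $z=X(t)>5\Delta$. Apply Lemma 5.1 with $y=z-\Delta$ and with $\tau$ equal to the time $s$ of Lemma 2.1. If $W(\tau)=z$, then $W$ crosses $[y,z]$, so $\Gamma_y\ge g$. Otherwise the exponential term may be omitted. ∎

### 5.2 A bound which is uniform over all fluid queues

Corollary 5.2 asks for tests during every movement of size $\Delta$, and there may be arbitrarily many of these before the queue forgets its past. The next lemma shows that the calibrated rates find a well-placed test with a number of tests that does not depend on the queue.

Let $W$ be the stationary backward input, and fix $y\in\{\Delta,2\Delta,\dots,1-\Delta\}$. Let $\sigma$ be the exit time of $W$ from $(y-1,y+2)$, which is almost surely finite. Let $E$ be the event that $W$ reaches $y+\Delta$ before $\sigma$. Put
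$$\rho(s)=\theta_{\widetilde\varphi(s)}|c_{\widetilde\varphi(s)}|,\qquad Q(s)=\int_0^s\rho(u)\,1(W(u)\ge y)\,\mathrm du,\qquad\tau=\sigma\wedge\inf\{s:Q(s)=1\}.$$

**Lemma 5.3 (The calibrated tests are sufficient and few).** *For every irreducible fluid queue,*
$$\mathbb E\big[e^{-\lambda Q(\tau)}1(E)\big]\le e^{-\lambda}+\frac K\lambda,\qquad\mathbb E\int_0^\tau\rho(s)\,\mathrm ds\le3 .$$

*Proof.* Let $F\ge0$ be progressively measurable with respect to the filtration of $\widetilde\varphi$. By the Markov property, $s$ is an escape with conditional probability $\theta_{\widetilde\varphi(s)}$ given the path up to time $s$. Fubini's theorem, and a change of variables on each linear piece of $W$, give
$$\mathbb E\int_0^\infty F(s)\rho(s)\,\mathrm ds=\mathbb E\int_0^\infty F(s)\,1(s\text{ is an escape})\,|W'(s)|\,\mathrm ds=\mathbb E\int_{\mathbb R}\ \sum_{\substack{s\text{ an escape}\\W(s)=z}}F(s)\,\mathrm dz.\tag{10}$$

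On $E$, each $z\in(y,y+\Delta)$ is visited before $\sigma$. The last such visit is an escape, since $|W(\sigma)-z|>1$. Take $F(s)=e^{-\lambda Q(s)}1(s<\sigma,\ W(s)\ge y)$ in (10). As $Q$ is non-decreasing,
$$\Delta\,\mathbb E\big[e^{-\lambda Q(\sigma)}1(E)\big]\le\mathbb E\int_0^\sigma e^{-\lambda Q(s)}\,\mathrm dQ(s)\le\frac1\lambda .$$
The first bound follows because $e^{-\lambda Q(\tau)}\le e^{-\lambda}+e^{-\lambda Q(\sigma)}$.

For the second bound, let $n(z)$ be the number of escapes $s<\tau$ with $W(s)=z$. Let $z\in(y-1,y)$, and let $s<s'$ be consecutive escapes counted by $n(z)$. The escape at $s$ cannot be downwards, because $W$ would then leave $(y-1,y+2)$ before $s'$. So $W$ visits $z+1$ between $s$ and $s'$, and the last of these visits is an escape. Hence $n(z)\le1+n(z+1)$. Using (10) twice,
$$\mathbb E\int_0^\tau\rho(s)\,\mathrm ds=\mathbb E\int_{y-1}^{y+2}n(z)\,\mathrm dz\le1+2\,\mathbb E\int_y^{y+2}n(z)\,\mathrm dz=1+2\,\mathbb EQ(\tau)\le3 .\qquad∎$$

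**Theorem 5.4 (The order depends only on the accuracy).** *For each $\varepsilon\in(0,1/2]$ there are matrices $\boldsymbol H$ and $\boldsymbol R$, and a closing operator, of order*
$$N\le C\varepsilon^{-1}\log^2(1/\varepsilon),$$
*with the following property. For every fluid queue with an irreducible phase process, non-zero rates and regulated boundaries at $0$ and $b$, there are test rates for which (5) is the generator of a RAP approximation whose error (1) is at most $\varepsilon$.*

*Proof.* Let $K=\lceil12/\varepsilon\rceil$, $\delta=\varepsilon^2/2$, $\lambda=8K^2/\delta$ and $\eta=\delta/(96K\lambda)$, and use the calibrated rates (6). The bound on $N$ follows from (4), and the approximation is a RAP by Corollary 4.3.

Fix $y\in\{\Delta,\dots,1-\Delta\}$, and define $\sigma,\tau,\rho,Q$ and $E$ as above from the phase path viewed backwards from time $t$. If $\sigma\le t$ and $X(t)\ge y+\Delta$, then $E$ occurs by Lemma 2.1. On this event Lemma 5.1 bounds the conditional probability that $\widehat X(t)<y-4\Delta$ by
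$$\min\Big\{1,\ e^{-\lambda Q(\tau)}1(E)+6\eta\Big(1+\lambda\int_0^\tau\rho(s)\,\mathrm ds\Big)\Big\}.$$
This is a bounded function of the backward phase path up to time $\sigma$. As $t\to\infty$, the law of that path on any fixed interval converges in total variation to the law of $\widetilde\varphi$, under which $\sigma<\infty$. Hence, by Lemma 5.3,
$$\limsup_{t\to\infty}\mathbb P\big(X(t)\ge y+\Delta,\ \widehat X(t)<y-4\Delta\big)\le e^{-\lambda}+\frac K\lambda+6\eta(1+3\lambda)\le\frac{2K}\lambda+24\eta\lambda=\frac\delta{2K}.$$

If $\widehat X(t)<X(t)-6\Delta$, then the event on the left occurs for $y=\Delta\lfloor X(t)/\Delta\rfloor-\Delta$. Deviations in the other direction are treated in the same way, since changing the signs of all the rates leaves the $\theta_i$ unchanged. Summing over $y$ and both directions gives
$$\limsup_{t\to\infty}\mathbb P\big(|\widehat X(t)-X(t)|>6\Delta\big)\le\delta .$$
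The squared error is therefore at most $36\Delta^2+\delta\le\varepsilon^2$. ∎

### 5.3 Lower bounds

We return to the original units. The *on–off queue* has phases $\pm$, rates $c_\pm=\pm1$, switching rates $T_{+-}=T_{-+}=1$ and buffer size $b$. Its limiting distribution has density $1/(2+2b)$ on $(0,b)$ in each phase, and an atom of mass $1/(2+2b)$ at each boundary.

**Theorem 5.5.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for the on–off queue with $b\ge12$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) The least order of a Markovian approximation with error at most $\varepsilon$ lies between $cb/\varepsilon^2$ and $Cb/\varepsilon^2$.*

*(b) Every resampling approximation with error at most $\varepsilon$ has order at least $cb$.*

*(c) Every probabilistic approximation with error at most $\varepsilon$ has order at least $c/\varepsilon$.*

*Proof.* The lower bounds in (a) and (b) share their first two steps.

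*Step 1: two martingales.* In case (a), let $Z(t)$ be the Markov chain, including its phase. In case (b), let $Z(t)=(\boldsymbol a(t),\varphi(t))$, but at each change from $+$ to $-$ draw $Y$ from $\boldsymbol a\boldsymbol\mu$ and replace $\boldsymbol a$ by $\boldsymbol\alpha(Y)$. By linearity this does not alter the law of $\widehat X(t)$ given the phase path. In both cases $Z$ is a Markov process whose phase jumps at rate $1$ from every state.

Let $t_0$ be a large integer, and let $\Theta-t_0$ be an independent exponential variable with mean $b^2/128\ge1$. For $t\ge t_0$, let $M(t)$ and $M^*(t)$ be the conditional expectations of $\widehat X(\Theta)$ and $X(\Theta)$, given $t\wedge\Theta$ and the path of $Z$ up to that time. These are martingales in $[0,b]$. Before $\Theta$ they have the form
$$M(t)=\psi(Z(t)),\qquad M^*(t)=\psi^*(X(t),\varphi(t)).$$
If $t_0$ is large enough, the difference $\widetilde M=M-M^*$ satisfies
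$$\mathbb E\big[\widetilde M(\infty)^2\big]\le\mathbb E\big[(\widehat X(\Theta)-X(\Theta))^2\big]\le2\varepsilon^2b^2.\tag{11}$$
The same bound holds for the expected sum of the squared jumps of $\widetilde M$.

The process $\int_0^tc_{\varphi(s)}\,\mathrm ds+c_{\varphi(t)}/2$ is a martingale with variance $1$ per unit time. By Doob's inequality, the input moves by more than $b/4$ before $\Theta$ with probability at most $(b^2/128)/(b/4-1)^2\le1/2$. Coupling two levels with the same input gives
$$\tfrac12(x'-x)\le\psi^*(x',+)-\psi^*(x,+)\le x'-x,\qquad b/4\le x\le x'\le3b/4.\tag{12}$$
Also $|\psi^*(x,+)-\psi^*(x,-)|\le1$, because two independent phases meet after a mean time of $1/2$, and until then the levels separate at speed at most $2$.

*Step 2: many upcrossings.* Call an interval $[n,n+1]$, with $n\ge t_0$ an integer, *active* if $\Theta>n+1$, the phase is $+$ throughout, and $X(n)\in[b/4,b/2]$. For large $t_0$ this has probability at least $(9e)^{-1}\mathbb P(\Theta>n+1)$. So the expected number of active intervals is at least $c_*b^2$, for an absolute constant $c_*>0$.

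Call an active interval *good* if $|\widetilde M(t)-\widetilde M(n)|\le1/4$ throughout. By (11), Doob's inequality and the orthogonality of martingale increments, this fails for at most $128\varepsilon^2b^2$ intervals in expectation. Take $\varepsilon_0$ so small that $130\varepsilon_0^2\le c_*/2$.

By (12), $M$ increases by at least $1/4$ over a good interval. It therefore upcrosses $I_j=[j/8,(j+1)/8]$, where $j=\lceil8M(n)\rceil$. We call $j$ the *label* of the interval. There are at most $8b$ possible labels, and $|M(t)-j/8|\le2$ throughout the interval. Let $u_j$ be the expected number of good intervals with label $j$. The preceding count and Doob's upcrossing inequality give
$$\sum_ju_j\ge c_*b^2/2,\qquad u_j\le8b.\tag{13}$$

*Step 3: Part (a).* The function $\psi$ takes at most $N$ values in Phase $+$. Let $n_j$ of them lie in the interior of $I_j$, so that $\sum_jn_j\le N$. They cut $I_j$ into $n_j+1$ pieces. During a good interval with label $j$, the process $M$ jumps over each piece. By the Cauchy–Schwarz inequality, its squared jumps sum to at least $1/(64(n_j+1))$. These are also jumps of $\widetilde M$, because $M^*$ is continuous on the interval. By (11), the Cauchy–Schwarz inequality and (13),
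$$128\varepsilon^2b^2\ge\sum_j\frac{u_j}{n_j+1}\ge\frac{(\sum_ju_j)^2}{\sum_ju_j(n_j+1)}\ge\frac{c_*^2b^4}{32b(N+8b)}.$$
Thus $N\ge cb/\varepsilon^2$, after decreasing $\varepsilon_0$ if necessary.

For the upper bound use the QBD of [10]. It has $N$ levels with spacing $d=b/(N-1)$, and steps in the direction of $c_{\varphi(t)}$ at rate $1/d$. Its level is the reflection of the true input plus a noise. Given the phase path, the noise has independent centred increments with variance $d$ per unit time.

Look back from time $t$ until the true input has range $b$. This happens within $[0,t]$ with probability tending to $1$, and the window has expected length at most $Cb^2$, by optional stopping of the martingale in Step 1 for the reversed phase. The value $X(t)$ does not depend on the level at the start of the window, so we may take that level equal to the level of the QBD. The Lipschitz property and Doob's inequality then bound the long-run mean square difference by $Cdb^2$. This is at most $\varepsilon^2b^2$ for some $N\le Cb/\varepsilon^2$.

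*Step 4: Part (b).* For $t<\Theta$ in Phase $+$, let $J(t)$ be the conditional mean square of the jump that $\widetilde M$ would make if the phase changed at $t$. Otherwise let $J(t)=0$. Since the phase changes at rate $1$, (11) gives $\mathbb E\int_{t_0}^\infty J(t)\,\mathrm dt\le2\varepsilon^2b^2$. By the choice of $\varepsilon_0$, the expected number of good intervals containing a time with $J(t)\le1$ is still at least $c_*b^2/2$. As $u_j\le8b$, at least $c_*b/16$ labels occur among these intervals with positive probability.

For each such label $j$, choose a vector $\boldsymbol a_j$ attained at such a time. Let $\nu_j$ be the law of $\psi(\boldsymbol\alpha(Y),-)$ when $Y$ is drawn from $\boldsymbol a_j\boldsymbol\mu$. Before the jump $M$ is within $2$ of $j/8$, the jump of $M^*$ is at most $1$, and that of $\widetilde M$ has root mean square at most $1$. So the root mean square distance of $\nu_j$ from $j/8$ is at most $4$, and $\nu_j$ gives mass at least $3/4$ to $(j/8-8,\ j/8+8)$.

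Keep every $128$th of these labels, so that the corresponding intervals are disjoint. The matrix of masses which the retained $\nu_j$ give to these intervals is strictly diagonally dominant. The retained $\nu_j$ are therefore linearly independent. Since $\nu_j$ depends linearly on $\boldsymbol a_j\in\mathbb R^N$, we get $N\ge cb$.

*Step 5: Part (c).* Split $[0,b]$ into $n=\lfloor1/(15\varepsilon)\rfloor$ equal bins, and let $E_k$ be the event that $X(t)$ is in the middle third of bin $k$. For large $t$ we have $\mathbb P(E_k)\ge1/(6n)$, and the mean square difference is at most $2\varepsilon^2b^2$. Let $\Pi_{kl}$ be the probability that $\widehat X(t)$ is in bin $l$, given $E_k$. Then
$$\sum_k\frac{1-\Pi_{kk}}{6n}\Big(\frac b{3n}\Big)^2\le2\varepsilon^2b^2,$$
so $\Pi$ has trace at least $n-108n^3\varepsilon^2\ge n/2$. The trace of a stochastic matrix is at most its rank. That rank is at most $2N$, because each row is obtained from a linear combination of the entries of $\boldsymbol v_+$ and $\boldsymbol v_-$. Hence $N\ge n/4$. ∎

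### 5.4 Approximations without calibration

The matrices $\boldsymbol G_i$ and $\boldsymbol D_{ij}$ of [6] and [10] do not depend on $\boldsymbol T$, whereas ours do through the $\theta_i$. The next theorem gives the cost of a guarantee which holds for every phase path.

**Theorem 5.6.**

*(a) Let $V\ge1$ and $\varepsilon,\delta\in(0,1/2]$. There is a RAP approximation of order at most $C\varepsilon^{-1}\log^2(V/(\varepsilon\delta))$, with test rates independent of $\boldsymbol T$, such that*
$$\mathbb P\big(|\widehat X(t)-X(t)|>\varepsilon b\mid\text{phase path}\big)\le\delta\tag{14}$$
*whenever $w$ has total variation at most $V$ on $[0,t]$.*

*(b) Let $b=1$, $c_\pm=\pm1$ and $x_0=1/2$. Let $V$ be sufficiently large and $1/V\le\delta\le1/4$. A probabilistic approximation which satisfies (14) with $\varepsilon=1/4$, for every phase path and every $t\le V$, has order at least $c\log V\log(1/\delta)$.*

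*In particular, in the setting of (b) with $\delta=1/V$, the least order is $\Theta(\log^2V)$.*

*Proof.* For (a), take $K=\lceil5/\varepsilon\rceil$, $\lambda=K\log(4/\delta)$, $\gamma_i=\lambda|c_i|/b$ and $\eta=\delta/(24(1+\lambda V))$. Then $g\ge\log(4/\delta)$ and $\Gamma(0,t)\le\lambda V$ in Corollary 5.2, and (4) bounds the order.

For (b), drive the approximation by a phase process with $T_{+-}=\omega(1-u)$ and $T_{-+}=\omega(1+u)$, where $|u|\le1$. Then $w(t)-ut+c_{\varphi(t)}/(2\omega)$ is a martingale with variance at most $2t/\omega$. So we can fix $\omega$ such that, for every $u$, with probability at least $1-1/V$,
$$\big|X(t)-\min\{1,\max\{0,\tfrac12+ut\}\}\big|<\tfrac14\qquad\text{for all }t\le V .$$

The generator $\boldsymbol B(u)$ has size $2N$ and is affine in $u$. Choose $s\in[V^{-1/2},2V^{-1/2}]$ which is not an eigenvalue of $\boldsymbol B(0)$. Let $\Theta$ be an independent exponential variable with rate $s$, and put $p(u)=\mathbb P(\widehat X(\Theta)>1/2)$. By analytic continuation of the Laplace transform, $p(u)$ is a fixed linear function of $(s\boldsymbol I-\boldsymbol B(u))^{-1}$ whenever this inverse exists. So, except at finitely many points, $p$ is a ratio of polynomials of degree at most $2N$.

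We have $V^{1/4}\le\Theta\le V$ except with probability at most $2V^{-1/4}+e^{-\sqrt V}$. Hence, for large $V$,
$$|p(u)-1(u>0)|\le\delta+3V^{-1/4}\le\min\{1/3,\ 4\delta^{1/4}\},\qquad V^{-1/4}\le|u|\le1 .$$
The rational function $r=p/(1-p)$ therefore satisfies
$$\int_{V^{-1/4}}^1\log\left|\frac{r(u)}{r(-u)}\right|\frac{\mathrm du}u\ge c\log V\log(1/\delta).$$
It has at most $4N$ zeros and poles. As in Newman [16], a zero or pole at $z$ contributes at most
$$\int_0^\infty\log\left|\frac{u+|z|}{u-|z|}\right|\frac{\mathrm du}u\le\frac{\pi^2}2$$
to the integral. Thus $2\pi^2N\ge c\log V\log(1/\delta)$. ∎

### 5.5 A level process for fluid-fluid queues

If the rates of a second buffer depend on $X(t)$, the approximation must report a level at all times. To arrange this, we *read* the level at the points of an independent Poisson process of rate $\omega$. A reading with value $j\Delta b$ is a new mark with matrix $\omega\boldsymbol q_j\boldsymbol\alpha_{j\Delta}$, and $-\omega\boldsymbol I$ is added to $\boldsymbol F$. By Lemma 4.2(a) the result is again a RAP. Let $L(t)$ be the latest value read. We start both $L$ and the approximation at the grid point nearest to $x_0$.

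**Corollary 5.7.** *Fix $t_1<\infty$, $\varepsilon\in(0,1)$, and a family of fluid queues whose normalised inputs are tight in $C[0,t_1]$. One choice of $K$, $\eta$, $\omega$ and a constant test rate gives*
$$\mathbb P\Big(\sup_{t\le t_1}|L(t)-X(t)|>\varepsilon b\Big)\le\varepsilon$$
*for every queue in the family. In particular, the number of levels and the order are the same for all of them.*

*Proof.* Take $b=1$. We make three choices in turn, each of which excludes an event of probability at most $\varepsilon/4$.

1. By tightness and the Lipschitz property, choose $\omega$ so that $X$ stays within $\varepsilon/2$ of its value at the latest reading, or at time $0$ before the first reading.
2. Choose $n\ge1$ so that there are at most $n$ readings, and then $K$ so that $(5n+1)\Delta\le\varepsilon/2$.
3. By tightness, choose $d>0$ so that $w$ takes time at least $d$ to change by $\Delta$.

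Now choose the test rate $\gamma$, and then $\eta$, so that $2e^{-\gamma d}+12\eta(1+\gamma t_1)\le\varepsilon/(4n)$.

Given the phase path, the reading times and the earlier readings, each reading is distributed as $\widehat X$ started from the previous one. Levels with the same input never move apart. So, by Corollary 5.2, each reading adds at most $5\Delta$ to the error, except with probability $\varepsilon/(4n)$. The initial error is at most $\Delta$, and the result follows. ∎

The corollary applies, for example, to the on–off queues with $b\to\infty$ and time measured in units of $b^2$, whose normalised inputs converge to Brownian motion.

Suppose that a second buffer, regulated at $0$, has rates $r_i(x)$ with $|r_i(x)-r_i(x')|\le\ell|x-x'|/b$. Replacing $X$ by $L$ gives a RAP-modulated fluid process of the kind studied in [8]. With probability at least $1-\varepsilon$, its content is within $2\ell t_1\varepsilon$ of the true content throughout $[0,t_1]$, however large the rates $r_i$ themselves are.

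## 6 Conclusion

For irreducible bounded fluid queues with non-zero rates, the worst-case order needed to follow the level with long-run error $\varepsilon$ lies between $c/\varepsilon$ and $C\varepsilon^{-1}\log^2(1/\varepsilon)$. For Markov chains, and for RAP schemes which resample when the fluid changes direction, the corresponding worst case is infinite when $\varepsilon$ is small, even with two phases. The advantage of RAPs is therefore unbounded, and not merely quadratic, provided that reversals are carried out without resampling.

We do not know whether the logarithmic factor in Theorem 5.4 is necessary. Corollary 5.7 covers a finite horizon, and error bounds for the stationary distribution of a fluid-fluid queue with level-dependent rates remain to be found. Our parameters were chosen to keep the proofs short, and we have not tested the scheme numerically.

## A Bounds for the projection error

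The following estimate involves the integrated test rate but not the variation of the input, because $P$ commutes with rotations.

**Lemma A.1.** *Let $f$ be $4\pi$-periodic, analytic and bounded on $\Sigma$, and real on the real line. Then (7) holds for every phase path, all $s\le t$, and all real $x$ and $r$.*

*Proof.* Fix $t$ and let $u_s=U(s,t)f$. On $\Sigma$ we have $|\chi|\le1$, and hence $\operatorname{Re}\kappa\ge0$. So $u_s$ is analytic on $\Sigma$ and $\|u_s\|_\Sigma\le\|f\|_\Sigma$, whatever the phase path. Shifting the contour shows that the coefficient of $e^{\mathrm ikx/2}$ in $u_s$ is at most $\|f\|_\Sigma e^{-|k|/\beta}$ in modulus. Summing over $|k|>m$ gives
$$\sup_{x\in\mathbb R}|(u_s-Pu_s)(x)|\le\zeta,\qquad\text{where }\zeta=2\beta e^{-m/\beta}\|f\|_\Sigma .$$

Define the operator $\mathcal L_s$ on $\mathcal T$ by $\mathcal L_sp=w'(s)p'-\gamma(s)P(\kappa p)$. Let $p_s\in\mathcal T$ solve $-\partial_sp_s=\mathcal L_sp_s$ with $p_t=Pf$. With $\Gamma=\Gamma(s,t)$, the definitions of $\boldsymbol H$ and $\boldsymbol S$ give
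$$\boldsymbol\Phi(s,t)(Pf,r)=\big(e^{-2\eta\Gamma}p_s,\ e^{-\eta\Gamma}r\big).$$
The left-hand side of (7) is therefore at most $e^{-2\eta\Gamma}|p_s(x)-u_s(x)|$.

The function $u_s$ satisfies $-\partial_su_s=w'(s)u_s'-\gamma(s)\kappa u_s$. Since $P$ commutes with differentiation, $d_s=p_s-Pu_s$ satisfies
$$-\partial_sd_s=\mathcal L_sd_s+\gamma(s)P\big(\kappa\,(u_s-Pu_s)\big),\qquad d_t=0 .$$
In the normalised $L^2$ space of the circle, differentiation is skew-symmetric and $0\le\kappa\le1$. Hence $\langle\mathcal L_sp,p\rangle\le0$ for all $p\in\mathcal T$, and it follows that $\|d_s\|_2\le\zeta\Gamma$. On $\mathcal T$, the supremum norm is at most $\sqrt{2m+1}$ times the $L^2$ norm. By (3),
$$|p_s(x)-u_s(x)|\le\sqrt{2m+1}\,\zeta\,(1+\Gamma)\le\tfrac14\eta^4\|f\|_\Sigma(1+\Gamma).$$
Finally $\eta(1+\Gamma)\le1+\eta\Gamma\le e^{\eta\Gamma}$, which gives (7). ∎
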